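\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Large Temporary Exchange Markets with Bounded Logit Preferences Have a Non-Empty Core with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporary exchange problem, each agent ranks pairs consisting of the house she receives and the tenant of her own house. The core can be empty, and deciding whether it is non-empty is NP-hard. We show that an empty core is exceptional in large random markets. Start from arbitrary utilities in $[0,1]$, and add independent Gumbel noise of any fixed positive scale to each agent's utility for each pair. With probability tending to one as the number $n$ of agents grows, some allocation is core stable, individually rational and Pareto optimal, and there are $\exp(\Omega(\sqrt{n\log n}))$ core stable allocations. Uniformly random preferences are a special case. Under the same assumptions, all core stable allocations have the same limiting distribution of ranks. The existence proof is non-constructive.
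\end{abstract}

\section{Introduction}

Every housing market in the sense of \citet{SS} has a core stable allocation. This guarantee is lost when houses are lent and owners care who stays in them. \citet{AL} formalized that situation as the \emph{temporary exchange problem}. They gave an instance with an empty core and proved that checking for a core stable allocation is NP-hard. Existence is restored when one of the two concerns lexicographically dominates the other and is ranked strictly \citep{AL,KM}; see also \citet{HP}. These results rest on Top Trading Cycles, and they do not cover agents who would accept a worse house in return for a better tenant.

We ask whether a typical large market with such trade-offs has a core stable allocation. The closest known result points to a negative answer. If agents must be paired off in swaps, uniformly random preferences give the random stable roommates problem \citep{Pit}, and \citet{CM} proved that it has no solution with high probability. \citet{BK} study related existence questions for random additively separable hedonic games. We know of no earlier result of this kind for temporary exchange.

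\paragraph{Contributions}
We prove that when trading cycles of all lengths are allowed, both for trading and for blocking, the core is non-empty with high probability (Theorem~\ref{thm:main}). The result holds in every logit market with bounded systematic utilities. These utilities may differ between agents and may combine houses and tenants in any way. The noise must be independent across house--tenant pairs, and its scale must stay fixed as the market grows.

We also determine how agents fare in the core of such a market (Theorem~\ref{thm:ranks}). Each agent has about $n^2$ outcomes. In every core stable allocation, her rank divided by a deterministic scale of order $n$ follows, across agents, the exponential law of mean one. \citet{ABZ} proved an exponential law for two-sided logit markets; see also \citet{Men}. There existence is automatic, and the mean depends on the stable matching. We borrow from \citet{ABZ} the ideas of balancing the weights and of deriving the exponential law from a union bound.

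The existence proof is a second moment argument in a critical window. Its overlap computation builds on the one for tight Hamilton cycles in random hypergraphs \citep{NS}. Our counting lemmas use entropy and random walks in the spirit of \citet{CK} and \citet{JX}, and a random order as in \citet{Rad}. To pass from positive probability to high probability, we adapt the log-normal approximation of \citet{Jan} and the conditioning on short cycles of \citet{RW}.

\section{Random Temporary Exchange Problem}

Each agent in $N=\{1,\dots,n\}$ owns one house. An \emph{allocation} is a permutation $\pi$ of $N$, in which $i$ receives the house of $\pi(i)$. We write an \emph{outcome} for $i$ as a triple $e=(a,i,b)$, meaning that $a$ is her tenant and that she receives the house of $b$. We call $i$ the \emph{centre} of $e$. Her feasible outcomes are $(i,i,i)$ and the triples with $a,b\ne i$.

A \emph{$K$-bounded logit market} consists of
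\begin{itemize}
\item arbitrary weights $w_e=w(e)\in[1/K,K]$ for $e\in N^3$;
\item independent exponential \emph{costs} $X_e$ of rate $w_e/n$.
\end{itemize}
Agents prefer outcomes of lower cost. Infeasible triples have weights only for convenience. Equal weights give independent uniformly random rankings. If outcome $e$ has utility $u_e+\tau g_e$, with $u_e\in[0,1]$ and independent standard Gumbel variables $g_e$, then $X_e=n\exp(-u_e/\tau-g_e)$ gives such a market with $K=\exp(1/\tau)$.

We fix $K$ and consider an arbitrary sequence of markets with $n\to\infty$, so all limits are uniform in the weights. An event holds \emph{with high probability} if its probability tends to one. The positive constants $L$ and $c$ may change from line to line. They, and the constants in $\asymp$, depend only on $K$. The notations $O(\cdot)$ and $o(\cdot)$ may also depend on other fixed parameters. We write $\avg$ for a uniform average and $\wedge$ for a coordinatewise minimum.

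\section{Properties of allocations}

A \emph{cycle} is a cyclic sequence of one or more distinct agents. We identify a cycle, or an allocation, with the set of outcomes that it gives to its agents. A cycle \emph{blocks} $\pi$ if all its agents strictly prefer it to $\pi$. An allocation is \emph{core stable} if no cycle blocks it. This is the notion of \citet{AL}, since any reallocation within a coalition splits into cycles. An allocation is \emph{individually rational} if no cycle of length one blocks it. It is \emph{Pareto optimal} if no allocation helps some agent and harms none.

For $x\in[0,\infty)^N$, let $x_e$ be the coordinate of $x$ at the centre of $e$. A cycle $C$ is \emph{$x$-open} if $X_e<x_e$ for all $e\in C$. Let $x^\pi$ be the vector of the agents' costs in $\pi$. Then $\pi$ is core stable exactly when no cycle is $x^\pi$-open.

We use two standard facts about monotone events in independent variables. By the inequality of \citet{Har}, increasing events are positively correlated, and so are decreasing events. For decreasing events $B_j$, let $\lambda=\sum_j\Pp(B_j)$. Let $\Delta$ be the sum of $\Pp(B_i\cap B_j)$ over the ordered pairs $i\neq j$ that involve a common variable. Janson's inequalities, in the form of \citet{RiW}, state that
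\begin{equation}\label{eq:janson}
\Pp(\text{no }B_j\text{ occurs})\le\min\Big\{\exp(-\lambda+\Delta),\ \exp\Big(-\frac{\lambda^2}{2(\lambda+\Delta)}\Big)\Big\}.
\end{equation}

\section{Core stability}

\begin{theorem}\label{thm:main}
For every $K$ there is $c>0$ such that, with high probability, a $K$-bounded logit market has at least $\exp(c\sqrt{n\log n})$ core stable allocations, and has an allocation that is core stable, individually rational and Pareto optimal.
\end{theorem}

Some bound on the weights is needed, since otherwise any strict preference profile could be made almost certain.

Here is the idea for equal weights. About $e^{t\sqrt n}$ allocations have average cost $1+t/\sqrt n$. A blocking cycle cannot repeat an agent, so the expected number of cycles of length $l$ that block such an allocation is only about $e^{tl/\sqrt n-cl^2/n}/l$. For slowly growing $t$, the number of candidates far outweighs the small chance that a given one is stable. The work lies in showing that different candidates are nearly independent, and in finding the same window for arbitrary weights.

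\subsection{Balancing the market}

Throughout, $U\subseteq N$ and $u=|U|$.

\begin{lemma}\label{lem:balance}
For every non-empty $U$ there are numbers $\alpha_b\asymp1$ and $\beta(a,b)\asymp1$, for $a,b\in U$, such that
\[p(a,b,v)=\alpha_b\,w(a,b,v)\,\beta(b,v)/\beta(a,b)\]
satisfies $\avg_{v\in U}p(a,b,v)=1$. The Markov chain that moves from $(a,b)$ to $(b,v)$ with probability $p(a,b,v)/u$ has a stationary law $h(a,b)/u^2$ with $h\asymp1$ and uniform marginals.
\end{lemma}

\begin{proof}
For $s\in\mathbb R^U$, consider the matrix indexed by $U^2$ with entry $e^{s_b}w(a,b,v)/u$ from $(a,b)$ to $(b,v)$, and zeros elsewhere. Its square is positive. Its Perron root $\rho(s)$ is smooth and at least $\max_b e^{s_b}/(Ku)$, so $\rho$ attains a minimum subject to $\sum_b s_b=0$. At this point put $\alpha_b=e^{s_b}/\rho(s)$, and let $\lambda,\beta$ be the left and right Perron vectors. Then $p/u$ is a transition kernel, with stationary law proportional to $\lambda\beta$. The derivative $\partial\log\rho/\partial s_b$ is the stationary marginal of $b$. At the minimum these derivatives are equal, so the marginals are uniform.

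The stationary probability of five consecutive agents $v_1,\dots,v_5$ is proportional to
\[\lambda(v_1,v_2)\,\beta(v_4,v_5)\prod_{j=2}^4\alpha_{v_j}w(v_{j-1},v_j,v_{j+1}).\]
Summing with $v_3$ fixed shows that the $\alpha_b$ are within constant factors of each other. The rescaled matrix has Perron root one, so $\alpha_b\asymp1$. All entries of its square are then $\asymp u^{-2}$, and we can normalize so that $\lambda,\beta\asymp1$.
\end{proof}

For a sequence $P=(v_1,\dots,v_l)$ of agents, put $w(P)=\prod_{1<j<l}w(v_{j-1},v_j,v_{j+1})$. Let $M_U(P)$ be the probability that $l$ consecutive agents of the stationary chain form $P$.

Multiplying all weights with centre $i$ by one number does not change the law of the preferences. \emph{We therefore assume from now on that $\alpha\equiv1$ for $U=N$}, enlarging $K$ if necessary. For $M=M_N$ and $l\ge2$ we have
\begin{equation}\label{eq:M}
M(P)=n^{-l}w(P)\,h(v_1,v_2)\frac{\beta(v_{l-1},v_l)}{\beta(v_1,v_2)}\asymp n^{-l}w(P).
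\end{equation}
The last estimate also holds for $l\le1$. Given the past, each agent comes next with probability $\asymp1/n$. We write $M(\phi)$ for the $M$-expectation of a function $\phi$ on $N^d$.

\subsection{Counting trading cycles}

Let $H(U)$ be the sum of $w(P)$ over the orderings $P$ of $U$, with $H(\emptyset)=1$. The size of the error term in the next lemma is essential.

\begin{lemma}\label{lem:lower}
$H(N)\ge n!\,e^{-L\sqrt n}$.
\end{lemma}

\begin{proof}
For each $U$ fix factors $\alpha^U$ from Lemma~\ref{lem:balance}, and put $\Phi(U)=-\sum_{i\in U}\log\alpha^U_i$. Thus $\Phi(N)=0$. Let $u$ be large, let $B\subset U$ have size $l=\lfloor\sqrt u\rfloor$, and let $U'=U\setminus B$. We claim that
\begin{equation}\label{eq:Phi}
\Phi(U')\ge\Phi(U)+\sum_{i\in B}\log\alpha_i^U-L.
\end{equation}

Let $p,h$ belong to $U$, and put $g(a,b,v)=h(a,b)p(a,b,v)$ and $\eta=l/u$. With all averages taken over $U'$, define
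\begin{gather*}
h_1(a,b)=\avg_v g,\quad h_2(b,v)=\avg_a g,\quad r(a)=\avg_b h_1,\quad s(b)=\avg_a h_1,\\
h'(a,b)=h_1(a,b)-r(a)-s(b)+\avg s+1,\\
g'(a,b,v)=g(a,b,v)+(h'-h_1)(a,b)+(h'-h_2)(b,v)+s(b)-1.
\end{gather*}
Averages of bounded functions over $U$ and over $U'$ differ by $O(\eta)$. Hence $h'=h+O(\eta)$ and $g'=g+O(\eta)>0$. Direct summation shows that $h'$ averages to one in either variable, that $\avg_v g'=h'(a,b)$, and that $\avg_a g'=h'(b,v)$.

Let $\E'$ be expectation under the density $g'$ on $U'^3$. Put $p'=g'/h'(a,b)$, and let $q$ be the function $p$ of Lemma~\ref{lem:balance} for $U'$. The terms $\log\beta$ cancel under $\E'$, and $\E'\log(q/p')\le0$ by Jensen's inequality. Therefore
\[\avg_{i\in U'}\log(\alpha_i^{U'}/\alpha_i^U)=\E'\log(q/p)\le\E'\log(p'/p)=1-\E'(p/p')+O(\eta^2).\]
Now $\E'(p/p')-1=\avg_{a,b\in U'}h'(a,b)d(a,b)$, where
\[d(a,b)=\frac1{u-l}\sum_{v\in B}\big(1-p(a,b,v)\big)=O(\eta).\]
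Up to $O(\eta^2)$, this average equals $\avg_{a,b\in U}h(a,b)d(a,b)$. The latter is zero, because the last marginal of $g$ is uniform. As $u\eta^2\le1$, we obtain \eqref{eq:Phi}.

We now show by induction that $H(U)\ge u!\exp(\Phi(U)-A\sqrt u)$ for a large constant $A$. Sets of bounded size are covered by the choice of $A$. For large $u$, sum over the first $l$ entries $P$ of an ordering. The induction hypothesis and \eqref{eq:Phi} give
\[H(U)\ge c\,(u-l)!\,e^{\Phi(U)-A\sqrt{u-l}}\sum_Pw(P)\prod_{i\in P}\alpha_i^U.\]
The sum is $\asymp u^l\sum_PM_U(P)$. This is at least $cu^l$, since the chain repeats no agent in $l$ steps with probability at least $(1-Ll/u)^l\ge c$. Finally, $(u-l)!\,u^l\ge u!$ and $\sqrt u-\sqrt{u-l}\ge1/4$, so the induction closes for large $A$.
\end{proof}

For upper bounds, cut an ordering $P$ of $U$ into $s=\lfloor u/l\rfloor$ consecutive \emph{blocks} $B_1,\dots,B_s$ of length $l$ and a remainder. By \eqref{eq:M},
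\begin{equation}\label{eq:blocks}
w(P)\le K^lL^s\prod_j n^lM(B_j).
\end{equation}

\begin{lemma}\label{lem:upper}
Fix $l$ and $A$. If $z:U^l\to[1/A,A]$ has mean $\bar z$, then the sum of $\prod_jz(B_j)$ over the orderings of $U$ is at most $u!\,\bar z^{\,s}e^{o(u)}$.
\end{lemma}

\begin{proof}
Fixing and deleting the remainder changes $\bar z$ by $O(1/u)$, so assume $u=sl$. Let $z_j$ be the mean of $z$ over the $l$-tuples of distinct agents from $B_1\cup\dots\cup B_j$. Drawing $B_s,B_{s-1},\dots$ in turn, with probabilities proportional to $z$, shows that the sum of $\prod_jz(B_j)/z_j$ over all orderings is $u!$.

Permute the blocks of a given ordering uniformly at random. This preserves $\prod_jz(B_j)$. A random $l$-tuple from the first $j$ blocks meets $l$ different blocks with probability $1-O(1/j)$, and given this event its law does not depend on $j$. Thus $\E z_j\le\bar z+O(1/j)$. Two applications of Jensen's inequality give $\E\prod_jz_j^{-1}\ge\prod_j(\E z_j)^{-1}\ge\bar z^{-s}u^{-O(1)}$, and the lemma follows.
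\end{proof}

A \emph{tour} of $U$ is a cycle whose set of agents is $U$. By default, $U=N$. For a set $F$ of triples put $w(F)=\prod_{e\in F}w_e$. Let $H^\circ(U)\asymp H(U)/u$ be the total weight of the tours of $U$. Let $\nu_U$ be the law on these tours that is proportional to weight, and put $\nu=\nu_N$.

\begin{lemma}\label{lem:local}
The following hold for large $n$.
\begin{enumerate}
\item[(i)] For fixed $d$ and $\eps>0$ there is $\delta>0$ with this property. If $u\ge(1-\delta)n$ and $\phi:N^d\to[0,1]$, then with $\nu_U$-probability at least $1-\eps$, the mean of $\phi$ over the segments of $d$ consecutive agents of the tour is within $\eps$ of $M(\phi)$.
\item[(ii)] For fixed $\delta>0$ there is $c_\delta>0$ such that $H(U)\le(n/e)^ue^{-c_\delta n}$ whenever $\delta n\le u\le(1-\delta)n$. Also $H(N)\le n!\,e^{o(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call a block \emph{bad} if the mean of $\phi$ over its segments differs from $M(\phi)$ by more than $\eps/3$. The two-step transition probabilities of the chain are $\asymp n^{-2}$, so correlations decay geometrically. By Chebyshev's inequality, $M(\text{bad})=O(1/l)$.

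Choose $A$ with $4LA^{-\eps/3}\le1/e$, where $L$ is from \eqref{eq:blocks}. Then choose $l\gg d/\eps$ with $A\,M(\text{bad})\le1$. Let $z(B)=n^lM(B)A^{\one[B\text{ bad}]}$. For small $\delta$ we have $\bar z\le2(n/u)^l\le4$. By \eqref{eq:blocks} and Lemma~\ref{lem:upper}, the orderings with at least $\eps s/3$ bad blocks have total weight at most $u!\,e^{-s+o(n)}$.

On the other hand, $H(U\cup\{v\})\le L(u+1)H(U)$ for all $U$ and $v$. So Lemma~\ref{lem:lower} gives $H(U)\ge u!\,e^{-L\delta n-L\sqrt n}$. If $\delta\ll1/l$, those orderings carry a fraction $o(1)$ of the weight. All other orderings close up to tours with the required mean, and closing up changes weights by a bounded factor.

(ii) Take $z=n^lM$. Then $\bar z=(n/u)^lM(U^l)\le(n/u)^l(1-c\delta)^l$. Hence $H(U)\le(n/e)^uL^{u/l}(1-c\delta)^ue^{o(n)}$, and we choose $l$ large. For $U=N$ we get $H(N)\le n!\,L^{n/l}e^{o(n)}$ for every fixed $l$.
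\end{proof}

A \emph{path} is a sequence of at least three distinct agents. We identify it with its set of consecutive triples, so $|P|$ counts triples. A \emph{path system} $F$ is a union of $r$ agent-disjoint paths. If $|F|=m$, it leaves a set $U$ of $u=n-m-2r$ agents uncovered. Write $\nu(F)$ for the probability that a $\nu$-random tour contains $F$, and put
\[R(U)=n^{n-u}H(U)/H(N).\]

\begin{lemma}\label{lem:paths}
Let $F$ be a non-empty path system as above, and let $n$ be large.
\begin{enumerate}
\item[(i)] $\nu(F)\le L^rw(F)\,n^{-m-r}R(U)$.
\item[(ii)] There is a constant $\delta_0>0$ such that $R(U)\le L(3/2)^{n-u}$ if $u\ge(1-\delta_0)n$.
\item[(iii)] For bounded $m$, uniformly $\nu(F)=(1+o(1))\prod_PnM(P)$, the product being over the paths of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Read a tour containing $F$ starting from the first path, and delete all the paths. This leaves an ordering $P$ of $U$, and each $P$ arises from at most $n^{r-1}$ tours. Each of them has weight at most $L^rw(F)w(P)$. This proves (i).

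Now insert a sequence $P$ of $l$ new agents in the middle of a segment $(a,b,a',b')$ of a tour of $U$. By \eqref{eq:M}, the weight of the tour is multiplied by
\[\phi_P(a,b,a',b')=n^l\,M(a,b,P,a',b')/M(a,b,a',b').\]
For fixed $l$ this function is bounded above and away from zero, and $M(\phi_P)=n^lM(P)$. For a single agent, $M(\phi_P)=1$. So by Lemma~\ref{lem:local}(i), for $v\notin U$ the ratio $H^\circ(U\cup\{v\})/(nH^\circ(U))$ is as close to one as we wish when $u/n$ is close enough to one. This proves (ii). It also gives $H^\circ(N)=(1+o(1))n^{m+2r}H^\circ(U)$ for bounded $m$.

The tours containing $F$ arise by inserting its $r$ paths into a tour of $U$. Insertions whose segments overlap contribute a fraction $O(1/n)$, and otherwise the factors $\phi_P$ multiply. By Lemma~\ref{lem:local}(i), the total weight is $(1+o(1))H^\circ(U)\,n^{m+2r}\prod_PnM(P)$. This proves (iii).
\end{proof}

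\subsection{Allocations of low cost}

For a small constant $\gamma=\gamma(K)>0$, put
\[t=\gamma\sqrt{\log n},\qquad\theta=1+t/\sqrt n,\qquad\Lambda=n^{1/100}.\]
For a set $F$ of triples and a sequence $P=(v_1,\dots,v_l)$, define
\[W_x(F)=\prod_{e\in F}\frac{w_ex_e}n,\qquad x^P=\prod_jx_{v_j},\qquad\Gamma(x)=\sum_PM(P)x^P.\]
The last sum is over all sequences of distinct agents, including the empty one. A scalar in place of $x$ denotes a constant vector. The probability that $X_e<x_e$ for all $e\in F$ is at most $W_x(F)$.

Call $x$ \emph{regular} if
\begin{gather}
\max_ix_i\le2\log n,\qquad\sum_ix_i^2\le3n,\qquad\sum_ix_i/\theta\ge n-t\sqrt n/4,\label{eq:R1}\\
\Gamma(x)\le\Lambda\sqrt n,\qquad\sum_CW_x(C)\le\Lambda,\qquad\sum_{|C|>\Lambda\sqrt n}W_x(C)\le1/n,\label{eq:R2}
\end{gather}
where $C$ ranges over cycles. Call a tour $\pi$ \emph{typical} if $x=x^\pi$ is regular and
\begin{equation}\label{eq:R3}
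\sum_{i\in S}x_i/\theta\ge|S|-n(\log n)^{-1/5}
\end{equation}
for every union $S$ of at most $n/\sqrt{\log n}$ intervals of $\pi$.

\begin{lemma}\label{lem:typical}
For small $\gamma$, independent exponential variables $x_i$ of mean $\theta$ satisfy \eqref{eq:R1}--\eqref{eq:R3} with high probability, for any given tour. Also $\Gamma(\theta)\le\Lambda\sqrt n$ for large $n$.
\end{lemma}

\begin{proof}
A union bound and Chebyshev's inequality give \eqref{eq:R1}. In \eqref{eq:R3} there are $\exp(O(n\log\log n/\sqrt{\log n}))$ sets, and each fails with probability at most $\exp(-n(\log n)^{-2/5}/2)$.

The chain repeats no agent in $l$ steps with probability at most $Le^{-cl^2/n}$. Hence sequences of length $l$ contribute at most $Le^{tl/\sqrt n-cl^2/n}$ to $\E\Gamma(x)=\Gamma(\theta)$. Cycles of length $l$ contribute at most $(L/l)e^{tl/\sqrt n-cl^2/n}$ to $\E\sum_CW_x(C)$. So the three quantities in \eqref{eq:R2} have expectations at most $Le^{Lt^2}\sqrt n$, $Le^{Lt^2}\log n$ and $e^{-c\Lambda^2}$. Choose $\gamma$ with $e^{Lt^2}\le\sqrt\Lambda$ and use Markov's inequality.
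\end{proof}

The likelihood ratio that makes $X_e$ exponential of mean $\theta$ is
\[f_e=\frac n{\theta w_e}\exp\Big(-\frac{X_e}\theta+\frac{w_eX_e}n\Big).\]
It satisfies $\E f_e=1$, $\E f_e^2=(1+o(1))n/(2w_e)$, and $\E f_e^j=O(n^{j-1})$ for fixed $j\ge1$. Put $f(F)=\prod_{e\in F}f_e$ and
\[Z_0=\sum_{\pi\text{ typical}}\nu(\pi)f(\pi).\]
Define a probability measure $Q_1$ on $(\pi,X)$ and a finite measure $Q_2$ on $(\pi,\pi',X)$ by
\[dQ_1=\nu(\pi)f(\pi)\,d\Pp,\qquad dQ_2=\nu(\pi)\nu(\pi')f(\pi)f(\pi')\,d\Pp.\]
Given the tours, the costs are independent exponentials under both measures. A triple in exactly one tour has mean cost $\theta$, a triple in both has mean cost at most $\theta$, and all other triples keep their original law. Note that $\E Z_0^2=Q_2(\pi,\pi'\text{ typical})$.

For a typical tour we have $\sum_{e\in\pi}w_eX_e/n\le L$. So Lemma~\ref{lem:lower} and \eqref{eq:R1} give
\begin{equation}\label{eq:atom}
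\nu(\pi)f(\pi)\le\theta^{-n}e^{t\sqrt n/4+L\sqrt n}\le e^{-t\sqrt n/2}.
\end{equation}

\begin{lemma}\label{lem:overlap}
There is a constant $\delta>0$ such that, for large $n$,
\[Q_2(|\pi\cap\pi'|=m)\le L\,0.8^m\quad(m\le\delta n),\qquad Q_2(|\pi\cap\pi'|>\delta n,\ \pi\text{ typical})\le e^{-\sqrt n}.\]
\end{lemma}

\begin{proof}
If two tours share the triples centred at both neighbours of an agent, they share the triple centred at that agent. So for $\pi\ne\pi'$ the set $F=\pi\cap\pi'$ is a path system. A tour contains at most $\binom nr\binom{m-1}{r-1}$ systems with $r$ paths and $m\ge1$ triples. Take $\delta\le\min(\delta_0/3,1/4)$. For $1\le m\le\delta n$, Lemma~\ref{lem:paths} gives
\[Q_2(|\pi\cap\pi'|=m)\le\max_\pi\sum_{F\subset\pi,\,|F|=m}\nu(F)\,\E f(F)^2\le(3/4+o(1))^m\sum_r\frac{(Lm)^r}{r!^2}.\]
The last sum is at most $e^{2\sqrt{Lm}}$. The case $m=0$ is trivial, so the first bound follows.

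For the second bound, \eqref{eq:atom} handles $\pi'=\pi$. Otherwise, integrate out the costs on $\pi'\setminus\pi$. It suffices to bound, for each $\pi$, the conditional $Q_1$-expectation of $\one[\pi\text{ typical}]\sum_F\nu(F)f(F)$, summed over the path systems $F\subset\pi$ with $m>\delta n$. Let $S$ be the set of centres of $F$, and let $x=x^\pi$. For typical $\pi$, Lemmas~\ref{lem:lower} and~\ref{lem:paths}(i) give
\begin{equation}\label{eq:term}
\nu(F)f(F)\le(L/n)^r\,\theta^{-m}\,\frac{H(U)}{n^u}\,\exp\Big(n+L\sqrt n-\sum_{i\in S}x_i/\theta\Big).
\end{equation}

\emph{Case 1: $r>n/\sqrt{\log n}$.} There are at most $2^nn^r/r!$ systems with $r$ paths, and $H(U)\le(Kn)^u$. The total is at most $\sum_rL^n/r!\le e^{-n}$.

\emph{Case 2: $r\le n/\sqrt{\log n}$ and $m\le(1-\delta)n$.} There are $e^{o(n)}$ systems, and $u=n-m-o(n)$. By \eqref{eq:R3} and Lemma~\ref{lem:local}(ii), each term \eqref{eq:term} is at most $\exp(-c_{\delta/2}n+o(n))$.

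\emph{Case 3: $m>(1-\delta)n$.} Let $T=N\setminus S$ and $\tau=|T|=u+2r<\delta n$. By \eqref{eq:R1},
\[n-\sum_{i\in S}x_i/\theta\le t\sqrt n/4+\sum_{i\in T}x_i/\theta\qquad\text{and}\qquad\sum_{i\in T}x_i\le\sqrt{3n\tau}.\]
The expectation of $\exp(\sum_Tx_i/\theta)$ on the last event is at most the volume of a simplex, namely $(3n\tau)^{\tau/2}/\tau!\le(Ln/\tau)^{\tau/2}$. Also $H(U)\le(K\tau)^u$, and there are at most $2^\tau\binom nr$ systems with given $r$ and $u$. Together they contribute at most
\[\theta^{-m}e^{t\sqrt n/4+L\sqrt n}\,(L\tau/n)^{u/2}\,\frac{(Ln/\tau)^r}{r!}.\]
Choose $\delta\le1/L$, so that $L\tau/n\le1$. The last fraction is at most $(Ln)^r/r!^2\le e^{2\sqrt{Ln}}$. As $m\ge3n/4$ and $t\to\infty$, the sum over $r$ and $u$ is at most $e^{-t\sqrt n/3}$.
\end{proof}

Thus $\E Z_0^2\le L$. We next show that $Z_0$ is rarely small.

\begin{lemma}\label{lem:Z0}
$\lim_{A\to\infty}\limsup_n\E[Z_0^2;Z_0>A]=0$ and $\lim_{\eta\to0}\limsup_n\Pp(Z_0<\eta)=0$.
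\end{lemma}

\begin{proof}
Fix $d$. With sums over the paths that have at most $d$ triples, put
\[G=\sum_PnM(P)\prod_{e\in P}(f_e-1),\qquad\sigma^2=\sum_Pn^2M(P)^2\,\E f(P)^2.\]
By \eqref{eq:M}, $n^2M(P)\,\E f(P)^2\le L(1/2+o(1))^{|P|}$. So $\sigma^2\le L$, whatever $d$ is. The summands of $G$ are orthogonal, so $G$ has mean zero and variance $\sigma^2+o(1)$. Lemmas~\ref{lem:overlap} and~\ref{lem:paths}(iii) give
\begin{equation}\label{eq:second}
\E Z_0^2\le\sum_{|F|\le d}\nu(F)^2\,\E f(F)^2+L\,0.8^d+o(1)\le e^{\sigma^2}+L\,0.8^d+o(1),
\end{equation}
where $F$ ranges over path systems.

The $j$th cumulant of $G$ is a sum over $j$-tuples of paths that are connected through shared triples. We have $nM(P)=O(n^{-|P|-1})$ and $\E|f_e-1|^i=O(n^{i-1})$. So a tuple whose union has $s$ triples contributes $O(n^{-j-s})$. These triples can be listed so that each one after the first takes two entries from an earlier one. Hence there are $O(n^{s+2})$ such tuples, and the cumulant is $O(n^{2-j})$.

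Under $Q_1$ given $\pi$, only the tuples that meet $\pi$ are affected. One with $s$ triples outside $\pi$ contributes $O(n^{-j-s})$ under either law. There are $O(n^{s+1})$ of them: start the list in $\pi$, and note that a triple of $\pi$ is determined by any one of its coordinates. So the cumulants of order $j\ge2$ change by $o(1)$. The mean becomes $\sum_{P\subset\pi}nM(P)\prod_{e\in P}(\E f_e^2-1)$. This is $\sigma^2+o(1)$ in probability, by Lemma~\ref{lem:local}(i) applied to the bounded functions $n^2M(P)\E f(P)^2$.

Along any subsequence on which $\sigma$ converges, $G$ therefore tends in law to $\mathcal N(0,\sigma^2)$ under $\Pp$ and to $\mathcal N(\sigma^2,\sigma^2)$ under $Q_1$. Let $V=\min(e^{G-\sigma^2/2},A)$ with $A\ge1$ fixed. Then $\E V^2\le e^{\sigma^2}+o(1)$. By Lemma~\ref{lem:typical}, $\E Z_0V=\E_{Q_1}V-o(1)$. The limit of this expression tends to $e^{\sigma^2}$ as $A\to\infty$, uniformly for $\sigma^2\le L$. By \eqref{eq:second}, we can make $\limsup_n\E(Z_0-V)^2$ arbitrarily small by choosing $d$ and $A$ large.

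The first assertion follows because $V$ is bounded. For the second, use
\[\Pp(Z_0<\eta)\le\Pp(V<2\eta)+\eta^{-2}\E(Z_0-V)^2.\]
By Chebyshev's inequality for $G$, $\limsup_n\Pp(V<2\eta)$ tends to zero with $\eta$, uniformly in $d$ and $A$.
\end{proof}

\subsection{Blocking cycles}

We first record how cycles can meet. Suppose that $C'\ne C$ share a triple. Then $C'$ consists of $j\ge1$ maximal \emph{runs} of triples of $C$, alternating with $j$ \emph{gaps}. A run is determined by its first centre and its length. A gap has at least two triples, since a triple lying between two triples of $C$ belongs to $C$. The runs determine the first and last centre of each gap. If the other centres form the sequence $P$, then by \eqref{eq:M},
\begin{equation}\label{eq:gap}
W_x(\text{gap})\le L\,(\max_ix_i/n)^2\,M(P)x^P.
\end{equation}
Summing over $P$ gives at most $L(\max_ix_i/n)^2\,\Gamma(x)$.

For a deterministic vector $x$, define
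\[\mu_k(x)=\sum_{|C|\le k}\Pp(C\text{ is }x\text{-open}),\qquad\Psi_k(x)=e^{\mu_k(x)}\,\one[\text{no cycle of length at most }k\text{ is }x\text{-open}].\]
If $x$ is regular, then $\Psi_k(x)\le e^\Lambda$.

\begin{lemma}\label{lem:pair}
Let $x,y$ be regular, let $k\le k'\le n$, and let $D$ be the union of two tours. Fix the costs on $D$ arbitrarily, and let all other costs have their original law. Let $b$ be the probability that some cycle with a triple in $D$ is $x$-open or $y$-open. Then, uniformly,
\[1-b-o(1)\le e^{-\mu_k(x\wedge y)}\,\E[\Psi_{k'}(x)\Psi_k(y)]\le1+o(1).\]
\end{lemma}

\begin{proof}
Let $B_C$ be the decreasing event that $C$ is $x$-open and $|C|\le k'$, or that $C$ is $y$-open and $|C|\le k$. Under the original law, the probabilities of these events add up to
\[\lambda=\mu_{k'}(x)+\mu_k(y)-\mu_k(x\wedge y)\le2\Lambda.\]
The cycles through a given triple of $D$ have total $W_x$-weight at most $L(\Lambda/n)^3\Gamma(x)=o(1/n)$, and likewise for $y$. So omitting the cycles that meet $D$ changes the sum by $o(1)$. Each remaining event has probability at most $L\Lambda/n$. By Harris's inequality, no $B_C$ occurs with probability at least
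\[(1-b)\prod_{C\cap D=\emptyset}(1-\Pp(B_C))\ge(1-b)e^{-\lambda-o(1)}.\]

For the upper bound, keep only the cycles that avoid $D$ and have length at most $\Lambda\sqrt n$. By \eqref{eq:R2}, their probabilities still add up to $\lambda-o(1)$. We have $\Pp(B_C\cap B_{C'})\le\Pp(B_C)\big(W_x(C'\setminus C)+W_y(C'\setminus C)\big)$. Given $C$, there are at most $\Lambda^2n$ choices for each run. By \eqref{eq:gap},
\[\Delta\le4\Lambda\sum_{j\ge1}\big(\Lambda^2n\cdot L(\Lambda/n)^2\cdot\Lambda\sqrt n\big)^j=O(\Lambda^6/\sqrt n)=o(1).\]
Now apply \eqref{eq:janson}.
\end{proof}

Fix $k\ge2$. Let $z$ be a vector of independent exponentials of mean $\theta$, independent of the market. Define
\[Z=\sum_{\pi\text{ typical}}\nu(\pi)f(\pi)\Psi_n(x^\pi),\qquad Y=\E_z\big[\one[z\text{ regular}]\,\Psi_k(z)\big].\]
Only core stable tours contribute to $Z$. The variable $Y$ measures the obstruction that short cycles present to all tours at once.

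\begin{lemma}\label{lem:main}
$\limsup_n\E(Z-Z_0Y)^2\le L\,0.6^k$.
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$. Let $Q$ be the product of $Q_2$ and the law of $(z,z')$, restricted to typical $\pi,\pi'$ and regular $z,z'$. Its total mass $q$ is at most $L$. Write $x=x^\pi$ and $y=x^{\pi'}$. Up to factors $1+o(1)$, the expectations $\E Z^2$, $\E ZZ_0Y$ and $\E Z_0^2Y^2$ are the $Q$-integrals of
\[\Psi_n(x)\Psi_n(y),\qquad\Psi_n(x)\Psi_k(z),\qquad\Psi_k(z)\Psi_k(z').\]
The integrands are at most $e^{2\Lambda}$, so sets of measure $O(\exp(-n^{1/10}))$ can be discarded. By Lemma~\ref{lem:overlap}, we may assume that $|\pi\cap\pi'|\le n^{1/4}$.

\emph{Step 1: the three correlation factors nearly agree.} Let $v$ be one of $x\wedge y$, $x\wedge z$ and $z\wedge z'$, capped at $2\log n$. The cap has no effect on the support of $Q$. Given the tours, and before the restriction, the coordinates of $v$ are independent with means at most $\theta$. All but $n^{1/4}$ of them have mean $1/2+o(1)$. Put $\kappa=\sum_{|C|\le k}W_{1/2}(C)\le L$. Outside a set that can be discarded,
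\[\avg_ip(a,b,i)v_i\le0.6\quad\text{for all }a,b,\qquad\sum_{|C|\le k}W_v(C)=\kappa+o(1).\]
This follows from the bounded differences inequality, since one coordinate changes each left-hand side by $O((\log n)^k/n)$.

Up to a constant factor, $W_1(C)$ is the probability that the chain, started from a fixed pair, lists the agents of $C$ in order. Summing out the agents from last to first, the first estimate gives $\sum_{|C|=l}W_v(C)\le L\,0.6^l$ for every $l$. Hence
\[\kappa-o(1)\le\mu_k(v)\le\mu_n(v)\le\kappa+L\,0.6^k+o(1).\]
Condition on $\pi,\pi',x,y,z,z'$ and apply Lemma~\ref{lem:pair} with $D=\pi\cup\pi'$. The first and third integrals are at most $q\exp(\kappa+L\,0.6^k)+o(1)$. The second is at least $(q-Q(\mathcal E))e^\kappa-o(1)$, where $\mathcal E$ is the event that some cycle meeting $D$ is $x$-open or $z$-open. It remains to show that $Q(\mathcal E)=o(1)$.

\emph{Step 2: open cycles avoid both tours.} For any tour $C_0$, the sum of $2^{-\text{length}}$ over its runs is at most $n$. By \eqref{eq:gap} and Lemma~\ref{lem:typical},
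\begin{equation}\label{eq:meet}
\sum_{C\cap C_0\ne\emptyset}2^{-|C\cap C_0|}\,W_\theta(C\setminus C_0)\le2^{-n}+\sum_{j\ge1}(L\Lambda/\sqrt n)^j=o(1).
\end{equation}
An $x$-open cycle contains no triple of $\pi$. Let $C$ be a cycle disjoint from $\pi$. Under $Q_2$ given the tours, the events $X_e<x_e$ for $e\in C$ are independent, as they concern different agents. Each has probability $1/2$ if $e\in\pi'$, and at most $\theta w_e/n$ otherwise. So \eqref{eq:meet} with $C_0=\pi'$, together with Lemma~\ref{lem:overlap}, disposes of the $x$-open cycles.

Next, let $Z_1\le Z_0$ be obtained by multiplying the term of each $\pi$ in $Z_0$ by the probability over $z$ that some cycle meeting $\pi$ is $z$-open. The same computation under $Q_1$, with $C_0=\pi$, gives $\E Z_1=o(1)$. The $Q$-measure of the event that some cycle meeting $\pi$ is $z$-open is at most
\[\E Z_0Z_1\le A\,\E Z_1+\E[Z_0^2;Z_0>A]\]
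for every $A$. This measure is therefore $o(1)$ by Lemma~\ref{lem:Z0}. The same holds for $\pi'$ by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $X(C)=\sum_{e\in C}X_e$. Harris's inequality in the variables $z_i$ gives
\[Y\ge\prod_{|C|\le k}\big(1-e^{-X(C)/\theta}\big)-o(1).\]
We have $\E e^{-jX_e/\theta}\le\theta w_e/(jn)$. Expanding the logarithm, the negative logarithm of the product has expectation at most
\[\sum_{|C|\le k}W_\theta(C)\sum_{j\ge1}j^{-1-|C|}\le L\log k\]
for large $n$. By Markov's inequality, $\limsup_n\Pp(Y<e^{-k/20})\le L(\log k)/k$. Moreover,
\[\Pp\big(Z<\tfrac12e^{-k/10}\big)\le\Pp(Z_0<e^{-k/20})+\Pp(Y<e^{-k/20})+4e^{k/5}\,\E(Z-Z_0Y)^2.\]
Let $n\to\infty$ and then $k\to\infty$. Since $0.6\,e^{1/5}<1$, Lemmas~\ref{lem:Z0} and~\ref{lem:main} show that the right-hand side tends to zero. As $Z$ does not depend on $k$, we get $Z\ge1/n$ with high probability.

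By \eqref{eq:atom}, each term of $Z$ is at most $e^{\Lambda-t\sqrt n/2}$. So with high probability at least $e^{t\sqrt n/3}=\exp(\frac\gamma3\sqrt{n\log n})$ tours are core stable.

Finally, a cycle that blocks a Pareto improvement of $\pi$ also blocks $\pi$. Repeated Pareto improvements therefore lead from a core stable allocation to one that is also Pareto optimal. Core stability implies individual rationality.
\end{proof}

\section{Ranks in the core}

The \emph{rank} of an agent in an allocation is the position of her outcome in her list of feasible outcomes, the best being first. With the balanced weights, put $\omega_i=\avg_{a,b}w(a,i,b)\asymp1$. For uniformly random preferences, $\omega_i=1$.

\begin{theorem}\label{thm:ranks}
Fix $K$, $s>0$ and $\eta>0$. In a $K$-bounded logit market, let $S$ be any set of agents chosen independently of the costs. With high probability, in every core stable allocation, the number of agents $i\in S$ whose rank exceeds $s\,\omega_in$ is within $\eta n$ of $e^{-s}|S|$.
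\end{theorem}

For example, suppose that the original weights are $w(a,i,b)=\xi_a\chi_b$, where $\xi$ measures the popularity of tenants and $\chi$ that of houses. Lemma~\ref{lem:balance} holds with $\alpha_i=1/(\xi_i\chi_i)$ and $\beta(a,b)=\xi_a/\chi_b$. So $\omega_i=(\avg\xi)(\avg\chi)/(\xi_i\chi_i)$, and being a popular tenant is worth exactly as much as owning a popular house.

\begin{proof}
By Chernoff's bound, for each fixed $s'>0$, with high probability every agent $i$ has $(s'+o(1))\omega_in$ outcomes of cost at most $s'$. So it suffices to prove the statement for the number of $i\in S$ with $x_i^\pi>s$. Fix a small $\eps>0$, and then a constant $A$ that is large in terms of $\eps$.

\emph{Step 1: stability limits the costs.} For $y\in[0,\Lambda]^N$ put $T_l(y)=\sum_{P\in N^l}M(P)y^P$. By \eqref{eq:M}, $T_{l+l'}\asymp T_lT_{l'}$. Fekete's lemma gives a number $\rho=\rho(y)\ge0$ with $T_l(y)\asymp\rho^l$ for all $l\ge1$.

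Suppose that $\rho\ge1+\eps$, and take $l=\lceil\log^2n\rceil$. Sequences with a repeated agent contribute at most $Ll^2(\Lambda/n)\rho^l$ to $T_l(y)$. So the expected number of $y$-open cycles of length $l$ is $\lambda\asymp\rho^l/l\ge n^3$. Choosing the runs and the lengths of the gaps, and using \eqref{eq:gap}, we get
\[\Delta\le\lambda\rho^l\sum_{j\ge1}(Ll^3\Lambda^2/n^2)^j\le L\lambda^2l^4\Lambda^2/n^2.\]
By \eqref{eq:janson}, no cycle is $y$-open with probability at most $\exp(-n^{3/2})$.

Let $y^\pi$ be $x^\pi\wedge\Lambda$, rounded down to multiples of $1/n$. It has $e^{O(n\log n)}$ possible values. By a union bound, with high probability every core stable $\pi$ has $\rho(y^\pi)<1+\eps$. In particular, $\avg y^\pi=T_1(y^\pi)\le L$. Also, with high probability no cost exceeds $n^2$. So we may assume that every core stable allocation is \emph{tame}, meaning that $\avg(x^\pi\wedge\Lambda)\le L$ and $\max_ix_i^\pi\le n^2$.

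\emph{Step 2: a first moment bound.} Let $\psi_i$ be deterministic functions with $\int_0^\infty e^{-\psi_i}\le1$. We claim that with high probability the cost vector $x$ of every tame allocation satisfies
\begin{equation}\label{eq:first}
\sum_{i:\,x_i\le A}\psi_i(x_i)\ge(1-\eps)n.
\end{equation}
The vector $x^\pi$ has density at most $w(\pi)n^{-n}$. The sum of $w(\pi)$ over all allocations is at most $n!\,e^{o(n)}$. Indeed, only a fraction $\exp(-cn\sqrt{\log n})$ of permutations have more than $n/\sqrt{\log n}$ cycles. For the others, writing the cycles one after another in canonical order is an injection into orderings that changes weights by a factor $e^{o(n)}$, and Lemma~\ref{lem:local}(ii) applies.

A tame cost vector has at most $Ln/A$ coordinates above $A$, and at most $Ln/\Lambda$ above $\Lambda$. If $j$ coordinates lie in $(A,\Lambda]$, they range over a volume of at most $(Ln)^j/j!$. Those above $\Lambda$ range over a volume $e^{o(n)}$. For large $A$, the positions and values of all these coordinates contribute a factor of at most $e^{\eps n/2}$. So the expected sum of $\exp(-\sum_{x_i\le A}\psi_i(x_i))$ over tame allocations is at most $e^{-n+\eps n/2+o(n)}$. Markov's inequality gives \eqref{eq:first}.

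\emph{Step 3: the truncated mean cost is at most $1+L\eps$.} Now let $l=\lceil1/\eps\rceil$ and $d=3l$. We use the weak regularity lemma of \citet{FK}. It states that, for any fixed $\eps'>0$, a bounded function on $N^d$ is a linear combination of $O(1)$ indicators of product sets, plus an error whose sum over every product set is at most $\eps'n^d$ in absolute value. Applied to $n^dM$, it gives a deterministic partition of $N$ into $O(1)$ parts such that $|T_d(y)-T_d(\bar y)|\le1$ for all $y\in[0,A]^N$. Here $\bar y$ replaces $y$ by its average on each part.

For a core stable $\pi$, take $x=x^\pi$ and $y=y^\pi\wedge A$. Let $b_i$ be the least multiple of $1/A$ that is at least $\bar y_i+1/A$. Since $\avg\bar y\le L$ and $A$ is large, $T_d(b)\le T_d(\bar y)+1$. By Step~1, $T_d(b)\le L(1+\eps)^d+2$, which is bounded independently of $\eps$.

There are only $O(1)$ possible vectors $b$. So \eqref{eq:first} holds for all of them with $\psi_i(x_i)=x_i/b_i+\log b_i$. We have $\sum_i(x_i\wedge A)/b_i\le n$ and $b_i\ge1/A$, and at most $Ln/A$ agents are omitted from \eqref{eq:first}. Hence $\avg\log b\ge-2\eps$.

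Let $(v_1,\dots,v_d)$ have law $M$, and condition on the positions that are not multiples of three. The other positions are then independent. The conditional law of each is a mixture that gives a fixed weight $c\in(0,1)$ to the uniform law. The other component of the mixture is uniform on average, because every $v_j$ is uniform. By concavity, the expected logarithm of the conditional mean of $b_{v_{3j}}$ is at least $c\log\avg b+(1-c)\avg\log b$. Jensen's inequality now gives
\[L\ge\log T_d(b)\ge l\big(c\log\avg b+(3-c)\avg\log b\big).\]
Therefore $\avg(x\wedge A)\le\avg b\le1+L\eps$.

\emph{Step 4: the exponential law.} For $\zeta=\pm\sqrt\eps$, take
\[\psi_i(x_i)=x_i+\one[i\in S]\,\big(\zeta(\one[x_i>s]-e^{-s})+\zeta^2\big).\]
Hoeffding's lemma gives $\int_0^\infty e^{-\psi_i}\le1$. By \eqref{eq:first} and Step~3, every core stable allocation satisfies $\zeta\sum_{i\in S}(\one[x_i>s]-e^{-s})\ge-L\eps n$ for both signs of $\zeta$. So the sum is at most $L\sqrt\eps\,n$ in absolute value. Since $\eps$ was arbitrary, the theorem follows.
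\end{proof}

\section{Conclusions}

Concern about tenants can destroy the core of a housing market. We showed that in large bounded logit markets this happens with vanishing probability, and that the weights determine the limiting distribution of ranks in every core stable allocation.

The proof gives no efficient algorithm. Can a core stable allocation be found in polynomial time with high probability? The proof also relies on independent noise for each house--tenant pair. Does existence persist when the noise is the sum of a house term and a tenant term? Finally, we required every member of a blocking coalition to gain strictly. It remains open whether the strict core is also non-empty with high probability.

\end{document}
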